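# Precision-Recall versus Accuracy by a Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

When positive examples are rare, an accurate classifier may still have poor precision or recall. Juba and Le proved that for precision above one half, the larger of the precision and recall errors is within a factor of three of the error rate divided by the base positive rate. We give a shorter proof. It rests on one observation: the precision error times the base positive rate is a weighted average of the probabilities of a false positive and a false negative. Both of their inequalities can be read off this average term by term, for any positive precision. The same average also improves the factor of three to the optimal factor of two.

## 1 Introduction

Learning theory usually measures a classifier by its error rate, whereas work on rare events usually measures it by precision and recall. Juba and Le (2019) showed how to pass between the two. Write $\mu$ for the rate of positive examples, $\epsilon_{\text{acc}}$ for the error rate, and $\epsilon_{\max}$ for one minus the smaller of the precision and recall. Their main theorem gives $\mu\epsilon_{\max}\le\epsilon_{\text{acc}}\le 3\mu\epsilon_{\max}$ for precision above $1/2$, together with a finer form of the upper bound. This explains why class imbalance costs a factor of $1/\mu$ in training data.

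Their proof is already short, but it uses a separate argument for each direction. The lower bound is the longer one. It converts the assumption on precision into a comparison of true and false positives, writes $\epsilon_{\text{acc}}/\mu$ as a fraction, applies the inequality $(a+c)/(b+c)\ge a/b$ for $0\le a<b$ and $c\ge0$, and then enlarges a denominator. They also point out that the bounds follow from an exact equation of Alvarez (2002) relating precision, recall, and accuracy. That is the shortest earlier route we know, and we compare it with ours in Section 3.1.

Diochnos and Trafalis (2021) also reduced guarantees on precision and recall to a guarantee on the error rate. Diochnos, Lin, and Yu (2026) improved this reduction, showing that error rate $\mu\epsilon$ suffices for precision and recall $1-\epsilon$ with no restriction $\epsilon\le1/2$. We therefore claim no novelty for dropping the assumption on precision from the lower bound.[^1]

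Our contribution is to remove the second argument from the proof. Juba and Le begin their upper bound by clearing the denominator in the definition of precision. We add one term to both sides of the resulting equation, which turns it into a weighted average. The average is at least its first term, which gives the upper bound. It is at most the sum of the two quantities averaged, which gives the lower bound.

In Section 2, we give examples showing what can be expected of such bounds; in Section 3, we prove the theorem and record its consequences for sample complexity; and in Section 4, we conclude.

[^1]: We describe these two results following the introduction of Diochnos, Lin, and Yu, and have not compared their proofs of this direction with ours.

## 2 The Role of High Precision

Two examples show which constants are possible, and where an assumption on precision is needed.

### 2.1 A Factor of Two Is Unavoidable

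Let $0<\mu\le 1/2$ and $0<\epsilon<1/2$. Suppose a classifier misses an $\epsilon$-fraction of the positive examples. If it raises no false alarms, then $\epsilon_{\max}=\epsilon$ and $\epsilon_{\text{acc}}=\mu\epsilon$. If it raises one false alarm for each miss, then its precision equals its recall, so we still have $\epsilon_{\max}=\epsilon$, but now $\epsilon_{\text{acc}}=2\mu\epsilon$. Thus the best constants one could hope for are those in $\mu\epsilon_{\max}\le\epsilon_{\text{acc}}\le2\mu\epsilon_{\max}$.

### 2.2 Low Precision Permits a Large Error Rate

Suppose instead that a classifier finds every positive example and raises $t>0$ false alarms for each, where $\mu\le1/(t+1)$. Its precision is $1/(t+1)$, and

$$\epsilon_{\text{acc}}=t\mu=(t+1)\mu\epsilon_{\max}.$$

So the factor of two can fail at every positive precision below $1/2$, and no constant factor works for all precisions.

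## 3 Imbalance-Weighted Precision Error Is an Average of the Two Kinds of Error

### 3.1 One Identity Gives Both Bounds

We use the notation of Juba and Le. Fix a distribution $D$ on labeled examples $(x,b)\in X\times\{0,1\}$ and a classifier $h:X\to\{0,1\}$. The probabilities of a true positive, a false positive, and a false negative are

$$TP=\Pr_D[h(x)=1,\,b=1],\qquad FP=\Pr_D[h(x)=1,\,b=0],\qquad FN=\Pr_D[h(x)=0,\,b=1].$$

The base positive rate and the three errors are

$$\mu=TP+FN,\qquad \epsilon_{\text{acc}}=FP+FN,\qquad \epsilon_{\text{prec}}=\frac{FP}{TP+FP},\qquad \epsilon_{\text{rec}}=\frac{FN}{\mu}.$$

The *precision* is $1-\epsilon_{\text{prec}}$, the *recall* is $1-\epsilon_{\text{rec}}$, and $\epsilon_{\max}=\max\{\epsilon_{\text{prec}},\epsilon_{\text{rec}}\}$. Positive precision means $TP>0$, in which case all of these quantities are defined.

The following contains Theorem 1 of Juba and Le, who assume precision greater than $1/2$ throughout.

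**Theorem 1** *If $h$ has positive precision, then*

$$\mu\epsilon_{\max}\;\le\;\epsilon_{\text{acc}}\;\le\;\mu\left(\epsilon_{\text{rec}}+\frac{\epsilon_{\text{prec}}}{1-\epsilon_{\text{prec}}}\right).$$

*In particular, if the precision $1-\epsilon_{\text{prec}}$ is at least $1/2$, then $\epsilon_{\text{acc}}\le\mu(\epsilon_{\text{rec}}+2\epsilon_{\text{prec}})\le3\mu\epsilon_{\max}$.*

**Proof:** By definition, $\epsilon_{\text{prec}}\,TP=(1-\epsilon_{\text{prec}})\,FP$. Adding $\epsilon_{\text{prec}}\,FN$ to both sides gives

$$\mu\epsilon_{\text{prec}}=(1-\epsilon_{\text{prec}})\,FP+\epsilon_{\text{prec}}\,FN.\tag{1}$$

The right side is at most $FP+FN=\epsilon_{\text{acc}}$, and so is $\mu\epsilon_{\text{rec}}=FN$. This is the lower bound.

The right side is also at least its first term, so $FP\le\mu\epsilon_{\text{prec}}/(1-\epsilon_{\text{prec}})$. Adding $FN=\mu\epsilon_{\text{rec}}$ gives the upper bound. ■

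Identity (1) also explains the threshold $1/2$: it is the precision at which false positives receive half of the weight. This yields a better constant, which Section 2 shows to be optimal.

**Corollary 2 (Optimal constant)** *If $h$ has precision at least $1/2$, then $\epsilon_{\text{acc}}\le2\mu\epsilon_{\max}$.*

**Proof:** If $FP\le FN$, then $\epsilon_{\text{acc}}\le2FN=2\mu\epsilon_{\text{rec}}$. Otherwise the average (1) puts at least half of its weight on the larger quantity, so $\mu\epsilon_{\text{prec}}\ge(FP+FN)/2=\epsilon_{\text{acc}}/2$. ■

**Comparison with Alvarez's equation** In our notation, Alvarez's equation is

$$\frac{\epsilon_{\text{acc}}}{\mu}=\epsilon_{\text{rec}}+(1-\epsilon_{\text{rec}})\frac{\epsilon_{\text{prec}}}{1-\epsilon_{\text{prec}}}.$$

A self-contained proof by this route first eliminates $TP$, $FP$, and $FN$ to obtain the equation. To bound $\epsilon_{\text{prec}}$, it then compares the odds $\epsilon_{\text{prec}}/(1-\epsilon_{\text{prec}})$ with $\epsilon_{\text{prec}}$, and regroups terms to remove the dependence on recall.

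Identity (1) is algebraically equivalent to this equation, given the definitions. Its advantage is that it keeps $FP$ and $FN$, whose sum is $\epsilon_{\text{acc}}$. The elimination, the comparison with the odds, and the regrouping are then all unnecessary.

### 3.2 Consequences For Sample Complexity

The proof of the main theorem is now complete. We next recover the $1/\mu$ penalty that Juba and Le deduced from it in the realizable setting, using standard arguments. Examples are drawn independently, and we make the usual measurability assumptions.

**Definition 3 (Vapnik and Chervonenkis (1971))** *A family $\mathcal C$ of classifiers* shatters *a finite set if it realizes all labelings of that set. Its* VC-dimension *is the supremum of the sizes of the sets it shatters.*

**Theorem 4 (Hanneke (2016))** *There is an absolute constant $K$ such that every family $\mathcal C$ with $|\mathcal C|\ge3$ and finite VC-dimension $d$ has a learner with the following property. For all $\epsilon,\delta\in(0,1)$, every distribution on $X$, and every target in $\mathcal C$, given at least $\frac K\epsilon(d+\ln\frac1\delta)$ labeled examples, it returns a classifier with $\epsilon_{\text{acc}}\le\epsilon$ with probability at least $1-\delta$.*

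This learner returns a majority vote, which need not belong to $\mathcal C$.[^2]

[^2]: The 2017 manuscript of Juba and Le quotes this bound for every consistent classifier. An arbitrary consistent learner can need an extra factor of $\log(1/\epsilon)$ (Auer and Ortner, 2007), so we state Corollary 5 for Hanneke's learner. Their Theorem 1 is unaffected.

**Corollary 5 (Upper bound)** *In the setting of Theorem 4, suppose the base positive rate is $\mu>0$. Given at least $\frac K{\mu\epsilon}(d+\ln\frac1\delta)$ examples, the same learner achieves precision and recall at least $1-\epsilon$ with probability at least $1-\delta$.*

**Proof:** With probability at least $1-\delta$ we have $\epsilon_{\text{acc}}\le\mu\epsilon<\mu$. Then $TP=\mu-FN>0$, and Theorem 1 gives $\epsilon_{\max}\le\epsilon$. ■

For the converse we need hard instances with a prescribed base positive rate. We use the arguments of Blumer et al. (1989) and Ehrenfeucht et al. (1989), pairing the rare points to keep this rate fixed. Juba and Le state their converse for consistent classifiers and $\epsilon<1/2$. The version below has a narrower range of parameters but applies to all learners, so that it matches Corollary 5.

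**Corollary 6 (Lower bound)** *Let $\mathcal C$ have finite VC-dimension $d\ge4$, and let $0<\mu\le1/2$, $0<\epsilon\le1/8$, and $0<\delta<1/4$. Suppose a learner using $m$ examples achieves precision and recall at least $1-\epsilon$ with probability at least $1-\delta$, for every distribution and target in $\mathcal C$ with base positive rate $\mu$. Then $m=\Omega\big(\frac1{\mu\epsilon}(d+\ln\frac1\delta)\big)$.*

**Proof:** Put $k=\lfloor(d-2)/2\rfloor$ and $w=8\mu\epsilon\le1/2$. Divide a shattered set of $2k+2$ points into $k$ pairs and two further points. Give each paired point mass $w/(2k)$. Make one further point positive, with mass $\mu-w/2$, and the other negative, with mass $1-\mu-w/2$. Choose the target by making exactly one point of each pair positive, uniformly and independently. Every such target has base positive rate $\mu$.

Let $u$ be the number of pairs containing no training example, and condition on the sample and the learner's randomness. The choices in these $u$ pairs remain uniform. Reversing all of them changes the learner's number of mistakes on their points from $j$ to $2u-j$, so $j\ge u$ with probability at least $1/2$. If also $u>k/2$, then $\epsilon_{\text{acc}}>w/4=2\mu\epsilon$, and the learner fails by Corollary 2. Averaging its guarantee over the targets therefore gives

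$$\Pr[u>k/2]\le2\delta<1/2.$$

The expected number of examples falling in the pairs is $mw$. If $mw\le k/4$, Markov's inequality would give $\Pr[u>k/2]\ge1/2$. Hence $m>k/(4w)$. Also,

$$2\delta\ge\Pr[u=k]=(1-w)^m\ge e^{-2wm},$$

so $m\ge\frac1{2w}\ln\frac1{2\delta}$. The claim follows because $k\ge d/5$ and $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. ■

## 4 Conclusions: What the Average Explains

After scaling by $\mu$, the recall error is the probability of a false negative, and the precision error is a weighted average of the probabilities of the two kinds of mistake. The theorem of Juba and Le compares these two quantities with the sum of the same probabilities. Since the earlier proofs were elementary, the saving in length is a few lines. What disappears is the separate argument for the lower bound, with its auxiliary inequality for fractions and its use of the assumption on precision. That assumption is needed only to give false positives enough weight in the average.

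## References

Alvarez, S. A. 2002. An exact analytical relation among recall, precision, and classification accuracy in information retrieval. Technical Report BC-CS-2002-01, Computer Science Department, Boston College.

Auer, P., and Ortner, R. 2007. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66:151–163.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* 36(4):929–965.

Diochnos, D. I.; Lin, K.-H. S.; and Yu, T.-H. 2026. Binary imbalanced classification under random classification noise. arXiv:2612.39080.

Diochnos, D. I., and Trafalis, T. B. 2021. Learning reliable rules under class imbalance. In *Proc. SIAM International Conference on Data Mining*.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Inf. Comp.* 82:247–261.

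Hanneke, S. 2016. The optimal sample complexity of PAC learning. *JMLR* 17(38):1–15.

Juba, B., and Le, H. S. 2019. Precision-recall versus accuracy and the role of large data sets. In *Proc. AAAI-19*. Statements and numbering here refer to the manuscript of November 30, 2017.

Vapnik, V., and Chervonenkis, A. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16(2):264–280.
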